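# The Statistical Price of Chance Constraints in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint limits the probability that a trajectory exceeds a cost budget. Lu and Yi recently showed that such constraints can be learned at the rate of an ordinary Markov decision process (MDP) when every state–action pair has boundedly many successors. We show that this fails in general, and we determine by how much. Consider a discounted MDP with $S$ states, $A$ actions, effective horizon $H$, $m$ chance constraints, and at most $d_0\le S$ successors per pair. For reward accuracy $\varepsilon$ and probability margin $\rho$, the minimax number of generative-model samples is
$$\widetilde\Theta\left(SA\left[\frac{H^3}{\varepsilon^2}+\min\{m,d_0,H\}\,\frac{H}{\rho^2}\right]\right).$$
For expected-cost constraints, the factor $\min\{m,d_0,H\}$ is absent, so chance constraints are polynomially harder to learn. The lower bound uses the constraints as an error-detecting code. The upper bound rests on a certificate that turns the in-sample performance of an arbitrary planner into a guarantee in the true MDP.

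## 1 Introduction

Safe reinforcement learning is usually formulated as a constrained MDP (CMDP), which limits expected cumulative costs [2]. An expectation says little about how often a budget is exceeded. A chance-constrained MDP (CCMDP) therefore requires
$$\mathbb P_\pi\Big(\sum\nolimits_{t\ge0}\gamma^tc_i(s_t,a_t)>d_i\Big)\le\delta_i,\qquad i=1,\dots,m.$$
The number of constraints can be large. A power network, for example, may have one for each line.

Does this kind of safety require more data? Let $H=1/(1-\gamma)$. Lu and Yi [13] proved the upper bound $\widetilde O(d_0SA[H^3\varepsilon^{-2}+H\rho^{-2}])$ for deterministic policies, and a lower bound of the same form without $d_0$. For constant $d_0$, the answer is therefore no. For general kernels $d_0=S$, and their bounds leave a gap of a factor $S$.

There are obstacles on both sides of this gap. A good policy depends on time and on $m$ remaining budgets, and all its decisions are fitted to the same samples. The leave-one-out analysis of stationary MDPs does not directly handle this dependence. On the other hand, each constraint sees only one number per trajectory and is allowed to fail occasionally. It is not evident that such constraints can force a learner to estimate a whole transition distribution. We close the gap through three contributions. Appendix A reviews earlier work.

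**A lower bound that separates chance constraints from expected costs.** Up to a logarithmic factor, every learner needs $\min\{m,d_0,H\}\,SAH/\rho^2$ samples. For general kernels with $m,H\ge S$, this is quadratic in $S$. The same number of expected-cost constraints can be learned with a sample size linear in $S$.

**A certificate for arbitrary planners.** We average any planner over subsamples of the data, and let the resulting policy insert the transitions it observes into its own copy of the data. Its true performance then matches the planner's in-sample performance. The error depends on the number of bits needed to track the constraints along a trajectory, and not on the size of a policy class.

**A matching upper bound.** The certificate gives a learner that satisfies the original constraints exactly and competes with randomized history-dependent policies. It needs no restriction on the kernel. The extra factor multiplies only the safety term.

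## 2 Chance-Constrained Markov Decision Processes

The state and action spaces have sizes $S,A\ge2$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. We call a pair $x=(s,a)$ a *row*. Its transition law $P_x$ is unknown and has at most $d_0$ successors, where $2\le d_0\le S$. Taking $d_0=S$ imposes no restriction. One query to the generative model returns an independent draw from a row of the learner's choice.

The initial law $\mu$, the reward $r(s,a)\in[0,1]$, the costs $c_i(s,a)\in[0,1]$, the budgets $d_i$ and the levels $\delta_i$, $i\in[m]$, are known. Policies may be randomized and history-dependent. Put
$$C_i=\sum_{t\ge0}\gamma^tc_i(s_t,a_t),\qquad J(\pi)=\mathbb E_{P,\pi}\sum_{t\ge0}\gamma^tr(s_t,a_t).$$
For a probability margin $\rho$ and a budget margin $\eta$, the benchmark is
$$V^\star_{\rho,\eta}=\sup\big\{J(\pi):\ \mathbb P_{P,\pi}(C_i>d_i-\eta)\le\delta_i-\rho\ \text{ for all } i\big\}.$$
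We only consider instances for which this set is nonempty. The margin $\eta$ plays the role of the rounding in [13] and of the gap in [16]. A learner *succeeds* if its output $\widehat\pi$ satisfies
$$\mathbb P_{P,\widehat\pi}(C_i>d_i)\le\delta_i\ \text{ for all } i,\qquad J(\widehat\pi)\ge V^\star_{\rho,\eta}-\varepsilon.$$

Throughout,
$$K=\min\{m,d_0,H\}.$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $S,A,H,m,1/\varepsilon,1/\rho,1/\eta$ and $1/\zeta$, where $\zeta$ is the failure probability.

## 3 Bagged Certificates

### 3.1 Memories and Tests

**Definition 1 (Memory and test).** Fix a horizon $T$. A *memory* is a finite-valued process $y_0,\dots,y_T$, available to the policy, such that $y_t$ includes $s_t$. The value $y_0$ is a function of $s_0$. With $z_t=(y_t,a_t)$, the value $y_{t+1}$ is drawn from a known kernel $U_t(\cdot\mid z_t,s_{t+1})$. A *test* is a variable
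$$F=\sum_{t=1}^T\lambda_tf_t(y_t),\qquad 0\le f_t\le1,\quad\lambda_t\ge0,\quad\sum_t\lambda_t\le1.$$

We write $F(Q,\pi)$ for the mean of $F$ under kernel $Q$ and policy $\pi$, and $x(z)$ for the row contained in $z$. Let $Z$ bound the number of values that $z_t$ can take at any one time $t<T$, over all kernels and policies. A policy is *Markov* if its action law depends only on $(t,y_t)$.

In the main example, the memory holds the rounded cumulative costs, and a test indicates that one of them is too large.

### 3.2 The Refreshed Policy and Its Certificate

A *planner* is any map $\mathsf{Plan}$ from kernels to policies that is fixed before the data are drawn. The data consist of $4n$ samples from every row.

A *table* $D$ stores a state $D_e$ in each *slot* $e=(x,j,u)$, where $x$ is a row, $j\in[n]$ and $u\in\{0,1\}$. The initial table $D_0$ fills the $2n$ slots of each row by sampling without replacement from that row's data. A *selector* $\sigma=(\sigma_{x,j})$ consists of independent fair bits. It picks one slot from each pair and defines the *bag*
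$$\widehat P^{D,\sigma}_x(s')=\frac1n\sum_{j=1}^n\mathbb I\{D_{x,j,\sigma_{x,j}}=s'\}.$$
Run the policy $\mathsf{Plan}(\widehat P^{D,\sigma})$ in the kernel $\widehat P^{D,\sigma}$. Let $p_t(z\mid D)$ and $p_t(y\mid D)$ be the resulting laws of $z_t$ and $y_t$, averaged over $\sigma$.

**Definition 2 (Bagged certificate).** The certificate of a test $F$ is its average in-sample value,
$$\overline F=\mathbb E\big[F\big(\widehat P^{D_0,\sigma},\mathsf{Plan}(\widehat P^{D_0,\sigma})\big)\ \big|\ \text{data}\big].$$

**Algorithm 1 (Refreshed policy).** Draw $D_0$. For $t=0,\dots,T-1$:

1. Draw $a_t=a$ with probability proportional to $p_t((y_t,a)\mid D_t)$. If all these weights vanish, use a default action for $s_t$.
2. Observe $s_{t+1}$ and update the memory.
3. Form $D_{t+1}$ by writing $s_{t+1}$ into a uniformly random slot of row $(s_t,a_t)$.

This is an ordinary randomized history-dependent policy. It makes no queries to the generative model.

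**Theorem 1 (Certificate for any planner).** Fix a memory, a test $F$, a planner and $\xi\in(0,1)$. Define
$$\Lambda=\min\{\log Z,\ \log(SA)+d_0\log(n+1)\},\qquad \kappa=20\sqrt{\frac{T(\Lambda+\log(1/\xi))}{n}}.$$

(a) With probability at least $1-\xi$ over the data, the refreshed policy satisfies $F(P,\widehat\pi)\le\overline F+\kappa$.

(b) Let $\pi$ be a fixed Markov policy, and let $\widehat P$ be the empirical kernel of $n$ samples per row. With probability at least $1-\xi$, we have $F(\widehat P,\pi)\le F(P,\pi)+\kappa$.

The proof is in Appendix B.

**Why the certificate is valid.** An in-sample trajectory always moves to a state stored in the table. Step 3 gives a real trajectory the same property. The remaining difference is that the current memory carries information about the table. This information is at most $\Lambda$, and bagging spreads it over $n$ pairs of slots. Each step therefore costs $O(\Lambda/n)$ in squared Hellinger distance.

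## 4 Model-Based Learning with Bagged Certificates

### 4.1 Certified Learning

Applying Theorem 1 directly to the return would multiply the reward term by $\Lambda$. We avoid this by replacing the reward with a loss that a policy can stop accumulating at any time.

The algorithm takes a memory, tests $F_1,\dots,F_m$, levels $\delta_i$, and parameters $\varepsilon\in(0,H]$ and $\rho,\zeta\in(0,1)$. Set
$$\nu=\frac{\varepsilon}{4T},\quad M=\Big\lceil\frac{H^2}{\nu}\Big\rceil,\quad L=2\log\frac{4M}{\rho},\quad \kappa_0=\frac{\rho}{12L},\quad \xi=\frac{\zeta\kappa_0}{3(m+1)(M+1)}.$$

**Algorithm 2 (Certified learning).**

1. *Pilot.* Draw $n_0$ samples per row, where $n_0$ is the least positive integer with
$$n_0\ge 128^2H^3\varepsilon^{-2}\log\big(6SA(n_0+1)/\zeta\big).$$
Let $\widehat V,\widehat Q$ be the optimal value functions of the unconstrained empirical discounted MDP. Put $\Delta(s,a)=\widehat V(s)-\widehat Q(s,a)\in[0,H]$. At each state fix a *greedy* action, for which $\Delta=0$.

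2. *Loss counter.* Append to the memory the running value of
$$G=\sum_{t<T}\big\lfloor\gamma^t\Delta(s_t,a_t)/\nu\big\rfloor\in\{0,\dots,M\}.$$
Call a policy *$b$-capped* if it never takes an action that raises this counter above $b$.

3. *Planners.* For $b=0,\dots,M$, let $\mathsf{Plan}_b(Q)$ minimize $G(Q,\pi)$ over $b$-capped policies with $F_i(Q,\pi)\le\delta_i-\rho/4$ for all $i$. This is a finite linear program in occupancy measures. If it is infeasible, the planner returns the greedy policy.

4. *Certificates.* Draw $4n$ new samples per row, where $n$ is the least integer for which $\kappa\le\kappa_0$ with the enlarged memory. Compute the in-sample averages $\overline F_{i,b}$ and $\overline G_b$ of Definition 2 for each planner.

5. *Selection.* Among the caps with $\overline F_{i,b}+\kappa_0\le\delta_i$ for all $i$, choose one that minimizes $\overline G_b+\kappa_0b$. Return its refreshed policy, with greedy actions as the default and from time $T$ onward. If no cap qualifies, report failure.

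**Proposition 1 (Learning under tests).** Fix any policy $\pi^\star$ with $F_i(P,\pi^\star)\le\delta_i-\rho$ for all $i$. With probability at least $1-\zeta$, Algorithm 2 returns a policy with
$$F_i(P,\widehat\pi)\le\delta_i\ \text{ for all } i,\qquad J(\widehat\pi)\ge J(\pi^\star)-3\varepsilon/4.$$
Up to logarithmic factors, including powers of $\log T$, it uses at most $SA\big(H^3\varepsilon^{-2}+T\min\{\log Z,d_0\}\rho^{-2}\big)$ samples.

### 4.2 Sample Complexity Guarantees

Proposition 1, Theorem 2 and Corollary 1 are proved in Appendix C. Theorem 3 is proved in Appendix D.

**Theorem 2 (Upper bound).** For all $\varepsilon,\eta\in(0,H]$ and $\rho,\zeta\in(0,1)$, there is a learner that succeeds with probability at least $1-\zeta$ on every instance, using
$$\widetilde O\left(SA\left[\frac{H^3}{\varepsilon^2}+\frac{KH}{\rho^2}\right]\right)$$
nonadaptive queries.

**Theorem 3 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $c_0=10^{-6}$, $m\ge1$, $\rho,\eta\in(0,c_0]$ and $\varepsilon\in(0,c_0H]$. Suppose that a learner makes at most $N$ adaptive queries and succeeds with probability at least $2/3$ on every instance. Then
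$$N\ge cSA\left[\frac{H^3}{\varepsilon^2}+\frac{H}{\rho^2}\right].\tag{1}$$
If $K\ge C\log(SA)$, then also
$$N\ge cSA\,\frac{KH}{\rho^2}.\tag{2}$$

When $K<C\log(SA)$, inequality (1) implies (2) up to a factor $O(\log(SA))$. The two theorems therefore give the minimax rate in the abstract for all $S,A,H,m,d_0$. The benchmark policies in the hard instances are deterministic, so Theorem 3 also holds if the benchmark is restricted to deterministic history-dependent policies.

**Corollary 1 (When the price disappears).**

(a) Replace the chance constraints by $(1-\gamma)\mathbb E\,C_i\le\delta_i$, and let the benchmark satisfy these constraints with margin $\rho$. Then $\widetilde O(SA[H^3\varepsilon^{-2}+H\rho^{-2}])$ queries suffice, for every $m$ and $d_0$.

(b) In Theorem 2, $K$ may be replaced by $\min\{K,H^2/\eta^2\}$. In particular, the extra factor is polylogarithmic if $\eta$ is a constant fraction of the cost range $H$.

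**Comparison with earlier CCMDP bounds.** Lu and Yi [13] have a factor $d_0$ on both terms, for a rounded deterministic benchmark. Theorem 2 allows randomized policies as outputs and as benchmarks. It removes the factor from the reward term and reduces it to $K$ in the safety term. Theorem 3 shows that the factor $d_0$ is necessary in the safety term whenever $d_0\le\min\{m,H\}$.

**Comparison with MDPs and CMDPs.** The reward term is the minimax rate of unconstrained MDPs [3, 12]. Theorem 3 and Corollary 1(a) separate the two kinds of constraint by the factor $K$. Expected costs are determined by the average occupancy of each state–action pair. Chance constraints can also compare different parts of the same trajectory. In our hard instance, they force the agent to place about $K$ binary bets before a rare transition and to stand by those bets afterward.

## 5 Conclusion

Chance constraints raise the minimax cost of learning to be safe by the factor $\min\{m,d_0,H\}$, up to logarithms. They leave the reward term unchanged.

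**Limitations and future directions.** The results concern samples, not computation. As written, Algorithm 2 averages over exponentially many bags, and gap versions of the planning problem are PSPACE-hard [16]. The returned policy is randomized and stores its data. The bounds are worst-case over the levels $\delta_i$, and they match for $\eta\le c_0$. We do not determine the sharp dependence on small $\delta_i$ or large $\eta$, or the minimax rate when the output must be deterministic.

## Roadmap for the Appendix

- Appendix A discusses related work and the origins of the techniques.
- Appendix B proves the certificate.
- Appendix C proves the upper bounds.
- Appendix D proves the lower bounds.

## A Related Work

**Chance-constrained MDPs.** The closest work is [13]. We take from it the question, the interior benchmark and the rounded budgets. Our proof of (1) extends its lower-bound argument to randomized outputs. For known models, [16] studies several percentile constraints, and [14] gives polynomial-time approximations for a constant number of constraints. The memory lower bound in [16] makes a controller repeat earlier coin flips, as our audit phase does.

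**Constrained and multi-objective MDPs.** One expected-cost constraint is treated in [19]. For $m$ constraints, the bound of [7] is logarithmic in $m$ and quadratic in $S$. The relaxed-feasibility bound of [4] is linear in both. Wang [21] shows that serving every mixture of $m$ rewards costs a factor $\min\{S,\log(em)\}$. Rows with many unknown exit probabilities appear in the lower bounds of [10, 21], with rare exits in [21]. There the learner must answer exponentially many reward queries. Here it returns one policy for one known problem, and the factor is linear in $m$.

**Generalization.** The paired table and its selector come from conditional mutual information [18]. The principle that bagging stabilizes any algorithm is from [17]. Adding the test point to the sample goes back to transductive prediction [8]. Theorem 1 combines these ideas along a controlled trajectory. Lemma 1 is a known inequality [9, 6], which we reprove.

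**Other tools.** Lemma 3 combines reward shaping [15] with the leave-one-out construction of [1]. Full-range guarantees of this kind for unconstrained MDPs appear in [12, 22]. Lemma 5 is an instance of the small-ball method [11].

## B Proof of Theorem 1

Write $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. The law of a variable $X$ is denoted $\mathcal L(X)$.

### B.1 Two lemmas

**Lemma 1 (Hellinger chain rule).** Let $\mathbb P,\mathbb Q$ be the laws of two finite-valued $T$-step processes with the same initial law. Let $\mathsf h_t^2$ be the squared Hellinger distance between their next-step laws given the past. Then $\mathsf h^2(\mathbb P,\mathbb Q)\le10\,\Sigma$, where $\Sigma=\mathbb E_{\mathbb P}\sum_{t<T}\mathsf h_t^2$.

*Proof.* Work under $\mathbb P$. Let $R_t$ be the square root of the likelihood ratio $\mathbb Q/\mathbb P$ of the first $t$ steps. Then $R_t^2$ is a supermartingale, and $\mathbb E[R_{t+1}\mid\text{past}]=R_t(1-\mathsf h_t^2/2)$.

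Let $\tau$ be the first time that $R_t\ge2$, or $T$ if there is none. Then
$$1-\mathbb ER_\tau=\tfrac12\mathbb E\sum_{t<\tau}R_t\mathsf h_t^2\le\Sigma,\qquad \mathbb E(R_\tau-1)^2\le2-2\mathbb ER_\tau\le2\Sigma.$$
If $R_\tau\ge2$, then $R_\tau\le2(R_\tau-1)^2$. Otherwise $\tau=T$. Hence $\mathbb ER_T\ge\mathbb ER_\tau-4\Sigma\ge1-5\Sigma$. Finally, $\mathsf h^2(\mathbb P,\mathbb Q)=2-2\mathbb ER_T$. ∎

**Lemma 2 (Information about the current row).** Let $W_{x,j}$, for rows $x$ and $j\in[n]$, be independent finite-valued variables. Let $\widehat P_x$ be a function of $W_x=(W_{x,j})_j$ with at most $(n+1)^{d_0}$ possible values. Let $z$ be a random memory–action pair with at most $Z$ values, and let $E$ be an event of positive probability. Suppose that the law of $(z,\mathbb I_E)$ given $W$ depends only on $\widehat P$. Then
$$\sum_z\mathbb P(z\mid E)\sum_{j=1}^n\mathrm{KL}\big(\mathcal L(W_{x(z),j}\mid z,E)\,\big\|\,\mathcal L(W_{x(z),j})\big)\le\Lambda+\log\frac1{\mathbb P(E)}.$$

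*Proof.* Fix $z$ and put $x=x(z)$. Divergence from a product law is superadditive, so the inner sum is at most
$$k(z)=\mathrm{KL}\big(\mathcal L(W_x\mid z,E)\,\|\,\mathcal L(W_x)\big).$$
The density in this divergence is at most $1/\mathbb P(z,E)$. The average of $k(z)$ is therefore at most $\log Z+\log(1/\mathbb P(E))$.

The same density is a function of $\widehat P_x$. Thus $k(z)$ equals the divergence between the two corresponding laws of $\widehat P_x$. Let $w_x$ be the unconditional mass function of $\widehat P_x$, and put $Y=\sum_{x'}1/w_{x'}(\widehat P_{x'})$. Then
$$k(z)\le\mathbb E\big[\log(1/w_x(\widehat P_x))\mid z,E\big]\le\mathbb E[\log Y\mid z,E].$$
By Jensen's inequality, the average is at most $\log(\mathbb EY/\mathbb P(E))$. Since $\mathbb EY\le SA(n+1)^{d_0}$, this gives the second bound in $\Lambda$. ∎

### B.2 Proof of part (a)

Let $E=\{F(P,\widehat\pi)>\overline F+\kappa\}$. This event is determined by the data. Suppose, for a contradiction, that $\mathbb P(E)>\xi$.

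Let $\mathbf P$ be the unconditional law of $D_0$, which is a product law, and let $\mathbf E$ be its expectation. We consider only tables with $\mathbf P(D)>0$. Given $E$, the table $D_0$ has density
$$g(D)=\mathbb P(E\mid D_0=D)/\mathbb P(E)$$
with respect to $\mathbf P$. We write $e\in x$ if $e$ is a slot of row $x$. For such a slot, $D^{e\leftarrow s'}$ is the table with entry $e$ replaced by $s'$, and
$$\mathbf E_ef(D)=\sum_{s'}P_x(s')f(D^{e\leftarrow s'}).$$

The proof has four steps. The first two are stability estimates. The third builds a process with the in-sample marginals, and the fourth compares it with the real process.

**Step 1: Bound the effect of conditioning.** We show that
$$\sum_e\mathbf E\big(\sqrt g-\sqrt{\mathbf E_eg}\big)^2\le\log(1/\xi),\tag{3}$$
where the sum covers the slots of all rows.

Put the $4n$ samples of each row in uniformly random order, and let the first $2n$ form $D_0$. Given $E$, this array is exchangeable within each row. Its divergence from the product law is at most $\log(1/\xi)$.

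For $e\in x$, let $k_x=\mathbf E[g\log(g/\mathbf E_eg)]$. This is the expected divergence from $P_x$ of the entry $D_e$, given $E$ and the other entries of the table. By exchangeability, it does not depend on the choice of $e\in x$. Each of the $2n$ unused samples of row $x$ has the same conditional law as $D_e$, given $E$ and those other entries. By convexity, further conditioning can only increase the expected divergence.

Now apply the chain rule, revealing first $D_0$ and then the unused samples. It gives $\sum_x2nk_x\le\log(1/\xi)$. The term of (3) for $e\in x$ is at most $k_x$, because $\mathsf h^2\le\mathrm{KL}$. This proves (3).

**Step 2: Bound the effect of one selector bit.** Fix $t<T$ and write $p=p_t$. For $e=(x,j,u)$, let $\bar e=(x,j,1-u)$. Define $p^e(z\mid D)$ in the same way as $p(z\mid D)$, but conditionally on $\sigma_{x,j}=u$. Then $p=(p^e+p^{\bar e})/2$, and $p^{\bar e}$ does not depend on $D_e$. We claim that, for every $D$,
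$$\sum_z\sum_{e\in x(z)}\Big(\sqrt{p^e(z\mid D)}-\sqrt{p^{\bar e}(z\mid D)}\Big)^2\le8\Lambda.\tag{4}$$

Terms with $p(z\mid D)=0$ vanish. For the others, let $(1+\theta)/2$ be the posterior probability of $\sigma_{x,j}=u$ given $z_t=z$. Then $p^e=(1+\theta)p$ and $p^{\bar e}=(1-\theta)p$. The summand equals
$$2p\big(1-\sqrt{1-\theta^2}\big)\le2p\theta^2\le4p\,\mathrm{KL}\big(\mathrm{Bern}(\tfrac{1+\theta}2)\,\|\,\mathrm{Bern}(\tfrac12)\big).$$
Each pair $(x,j)$ contributes two slots. Each row of $D$ contains at most $d_0$ distinct states. Lemma 2, with $W=\sigma$ and the sure event, now gives (4).

**Step 3: Construct an ideal process.** One step of the in-sample dynamics reads
$$p_{t+1}(y'\mid D)=\sum_z\frac1{2n}\sum_{e\in x(z)}p^e(z\mid D)\,U_t(y'\mid z,D_e).\tag{5}$$
For fixed $z$ and $e\in x=x(z)$, write
$$f(D)=g(D)p(z\mid D),\qquad f^e(D)=g(D)p^e(z\mid D),\qquad D'=D^{e\leftarrow s'}.$$
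With the convention $0/0=0$, define two laws on $(D,z,e,s')$:
$$\mathsf R=\frac{\mathbf P(D)P_x(s')}{2n}\,f(D),\qquad \mathsf I=\frac{\mathbf P(D)P_x(s')}{2n}\,\frac{f^e(D)f^e(D')}{\mathbf E_ef^e(D)}.$$
Sum over $s'$ and then over $e$. This shows that both laws have the $(D,z)$-marginal $\mathbf P(D)f(D)$.

The *real process* is Algorithm 1 run in $P$, conditioned on $E$. It draws the slot and the next state from $\mathsf R(\cdot\mid D,z)$. The *ideal process* draws them from $\mathsf I(\cdot\mid D,z)$ instead. The two processes have the same initial law, action rule, table update and memory update.

We show by induction that in the ideal process
$$(D_t,y_t)\ \text{ has law }\ \mathbf P(D)g(D)p_t(y\mid D).\tag{6}$$
This holds at $t=0$. If it holds at time $t$, the action rule gives $(D_t,z_t)$ the law $\mathbf P(D)f(D)$. Hence $(D_t,z_t,e,s_{t+1})$ has law $\mathsf I$. Use $\mathbf P(D)P_x(s')=\mathbf P(D')P_x(D_e)$ and sum over the overwritten entry $D_e$. It follows that $(D_{t+1},z_t,e)$ has law $\mathbf P(D')f^e(D')/(2n)$. Since $s_{t+1}=D'_e$, equation (5) gives (6) at time $t+1$.

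By (6), the mean of $F$ in the ideal process is $\mathbb E[\overline F\mid E]$.

**Step 4: Compare the two processes.** We have
$$\Bigg(\sqrt{\frac{f^e(D)f^e(D')}{\mathbf E_ef^e}}-\sqrt{f(D)}\Bigg)^2\le2\big(\sqrt{f^e(D)}-\sqrt{f(D)}\big)^2+\frac{2f^e(D)}{\mathbf E_ef^e}\big(\sqrt{f^e(D')}-\sqrt{\mathbf E_ef^e}\big)^2.$$
The first term on the right is at most $2g(\sqrt{p^e}-\sqrt{p^{\bar e}})^2$, because $p$ lies between $p^e$ and $p^{\bar e}$.

Integrate the second term against $\mathbf P(D)P_x(s')$. The entry $D_e$ and the state $s'$ are independent draws from $P_x$, so the result is $2\mathbf E(\sqrt{f^e}-\sqrt{\mathbf E_ef^e})^2$. Every nonnegative variable $X$ and constant $a$ satisfy
$$\mathbb E\big(\sqrt X-\sqrt{\mathbb EX}\big)^2\le2\operatorname{Var}\big(\sqrt X\big)\le2\,\mathbb E\big(\sqrt X-a\big)^2.$$
Apply this conditionally on the entries other than $D_e$, with $X=f^e$ and $a^2=p^{\bar e}\,\mathbf E_eg$. The integral of the second term is then at most
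$$4\mathbf E\big(\sqrt{gp^e}-\sqrt{p^{\bar e}\mathbf E_eg}\big)^2\le8\mathbf E\Big[g\big(\sqrt{p^e}-\sqrt{p^{\bar e}}\big)^2\Big]+8\mathbf E\Big[p^{\bar e}\big(\sqrt g-\sqrt{\mathbf E_eg}\big)^2\Big].$$
Sum over $z$ and $e\in x(z)$. Using (3), (4), $\mathbf Eg=1$ and $\sum_zp^{\bar e}(z\mid D)=1$, we obtain
$$\mathsf h^2(\mathsf I,\mathsf R)\le\frac{80\Lambda+8\log(1/\xi)}{2n}\le\frac{40(\Lambda+\log(1/\xi))}{n}.$$

The laws $\mathsf I$ and $\mathsf R$ share their $(D,z)$-marginal. The left side is therefore the expected one-step distance in Lemma 1, with $\mathbb P$ the ideal process. That lemma bounds the Hellinger distance between the two processes by $\kappa$. Since $F\in[0,1]$,
$$\mathbb E[F(P,\widehat\pi)\mid E]\le\mathbb E[\overline F\mid E]+\kappa.$$
This contradicts the definition of $E$. ∎

### B.3 Proof of part (b)

Let $W$ be the samples, and suppose that $E=\{F(\widehat P,\pi)>F(P,\pi)+\kappa\}$ has probability greater than $\xi$. Draw $W$ conditionally on $E$ and run $\pi$ in $\widehat P$. Given $z_t=z$, the next state has law
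$$\widetilde P_t(\cdot\mid z)=\frac1n\sum_j\mathcal L(W_{x(z),j}\mid z_t=z,E).$$
By convexity and Lemma 2, the mean of $\mathrm{KL}(\widetilde P_t(\cdot\mid z_t)\|P_{x(z_t)})$ is at most $(\Lambda+\log(1/\xi))/n$.

By induction on $t$, the Markov chain built from $\pi$, $\widetilde P_t$ and $U_t$ has the same one-time marginals as this experiment. By the chain rule, its divergence from the law of $\pi$ in $P$ is at most $\kappa^2$. Hence $\mathbb E[F(\widehat P,\pi)\mid E]\le F(P,\pi)+\kappa$, a contradiction. ∎

## C Proofs of the Upper Bounds

### C.1 From reward to loss

**Lemma 3 (Uniform reward shaping).** With probability at least $1-\zeta/3$ over the pilot sample, every policy $\pi$ satisfies
$$\Big|J(\pi)-\mu^\top\widehat V+\mathbb E_{P,\pi}\sum_{t\ge0}\gamma^t\Delta(s_t,a_t)\Big|\le\frac\varepsilon4.$$

*Proof.* Let $\widehat P$ be the pilot kernel. Put $\iota=\log(6SA(n_0+1)/\zeta)$ and $\chi=H\iota/n_0$, so that $\chi\le1$. Define $\mathrm{err}_x=(P_x-\widehat P_x)\widehat V$ and $\mathrm{var}_x=\operatorname{Var}_{P_x}(\widehat V)$.

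**Step 1: Bound the error in each row.** For $u\in[0,H]$, let $V^{s,u}\in[0,H]^S$ be the fixed point of the empirical Bellman optimality operator with coordinate $s$ frozen at $u$. It is independent of the samples at $s$. By contraction it is $1$-Lipschitz in $u$ in the supremum norm, and it equals $\widehat V$ at $u=\widehat V(s)$.

Apply Bernstein's inequality to each row $x=(s,a)$ and each $u\in\{0,H/n_0,\dots,H\}$. With probability at least $1-\zeta/3$, all these pairs satisfy
$$|(P_x-\widehat P_x)V^{s,u}|\le\sqrt{2\iota\operatorname{Var}_{P_x}(V^{s,u})/n_0}+H\iota/n_0.$$
Choosing the grid point nearest to $\widehat V(s)$ gives
$$|\mathrm{err}_x|\le\sqrt{2\iota\,\mathrm{var}_x/n_0}+5H\iota/n_0.\tag{7}$$

**Step 2: Sum along a trajectory.** Fix $\pi$. For a function $f$ of the row, write $\langle f\rangle=\mathbb E_{P,\pi}\sum_t\gamma^tf(s_t,a_t)$. The identity
$$\widehat V(s)-\gamma P_x\widehat V=r(x)+\Delta(x)-\gamma\,\mathrm{err}_x$$
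telescopes to $\mu^\top\widehat V=\langle r+\Delta\rangle-\gamma\langle\mathrm{err}\rangle$. It therefore suffices to show that $\mathcal E=\langle|\mathrm{err}|\rangle$ is at most $\varepsilon/4$. We also obtain $\langle r+\Delta\rangle\le H+\mathcal E$. Next,
$$\gamma\,\mathrm{var}_x\le\big[\gamma P_x\widehat V^2-\widehat V(s)^2\big]+\big[\widehat V(s)^2-(\gamma P_x\widehat V)^2\big].$$
The first bracket telescopes to a nonpositive number. The second is at most $2H(r+\Delta+|\mathrm{err}|)$. Since $\gamma\ge1/2$, we get $\langle\mathrm{var}\rangle\le4H(H+2\mathcal E)$. By (7) and Cauchy–Schwarz,
$$\mathcal E\le\sqrt{8\chi H(H+2\mathcal E)}+5\chi H\le H\sqrt{8\chi}+\mathcal E/2+13\chi H.$$
Hence $\mathcal E\le32H\sqrt\chi\le\varepsilon/4$. ∎

### C.2 Trading probability margin for loss

The certificate for $G$ has error $\kappa_0b$ under the cap $b$. The next lemma pays for this error with half of the probability margin.

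**Lemma 4 (A capped comparator).** For every pilot sample, there are $b\in\{0,\dots,M\}$ and a $b$-capped Markov policy $\pi^\circ$ with
$$F_i(P,\pi^\circ)\le\delta_i-\rho/2\ \text{ for all }i,\qquad G(P,\pi^\circ)\le G(P,\pi^\star)-3\kappa_0b.$$

*Proof.* Let $\phi(u)=\mathbb P_{P,\pi^\star}(G>u)$, and let $b$ be the least nonnegative integer with $\phi(b)\le\rho/4$. Let $\pi^u$ follow $\pi^\star$ until a proposed action would raise the counter above $u$, and act greedily from that step on. Couple the two trajectories. They agree through time $T$ unless the counter $G$ of $\pi^\star$ exceeds $u$. The counter of $\pi^u$ is at most $\min\{G,u\}$. If $b=0$, the policy $\pi^0$ satisfies both inequalities.

Suppose that $b\ge1$. For $0\le u<b$, put
$$W(u)=\sum_{j=u}^{b-1}\phi(j)=\mathbb E\min\{G,b\}-\mathbb E\min\{G,u\}.$$
We claim that $W(u)\ge b\,\phi(u)/L$ for some $u<b$. If $b\le L$, take $u=b-1$. If $b>L$ and the claim fails, then $W(u+1)=W(u)-\phi(u)\le(1-L/b)W(u)$ for all $u<b-1$. Since $b\ge2$, this gives the contradiction
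$$\rho/4<\phi(b-1)=W(b-1)\le M(1-L/b)^{b-1}\le Me^{-L/2}=\rho/4.$$

For this $u$, run $\pi^u$ with probability $\theta=\rho/(4\phi(u))<1$, and run $\pi^b$ otherwise. The mixture is $b$-capped. It departs from $\pi^\star$ with probability at most $\theta\phi(u)+\phi(b)\le\rho/2$. Its expected counter is at most
$$\mathbb E\min\{G,b\}-\theta W(u)\le G(P,\pi^\star)-\frac{\rho b}{4L}=G(P,\pi^\star)-3\kappa_0b.$$

In either case, replace the policy by the Markov policy $\pi^\circ_t(a\mid y)=\mathbb P(a_t=a\mid y_t=y)$, acting greedily where $\mathbb P(y_t=y)=0$. This preserves the cap and all one-time marginals under $P$ [5]. ∎

### C.3 Proof of Proposition 1

Condition on a pilot sample for which Lemma 3 holds. The planners, and the pair $(b,\pi^\circ)$ of Lemma 4, are then fixed before the second sample is drawn.

**Step 1: All certificates hold.** The refreshed policy $\widehat\pi_{b'}$ of $\mathsf{Plan}_{b'}$ is $b'$-capped. Indeed, at each $(t,y)$ it takes either the greedy action or an action that a $b'$-capped policy takes there. For $b'\ge1$, the variable $\min\{G/b',1\}$ is a test. For $b'=0$, the counter is identically zero. By Theorem 1(a) and a union bound, with probability at least $1-\zeta/3$,
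$$F_i(P,\widehat\pi_{b'})\le\overline F_{i,b'}+\kappa_0,\qquad G(P,\widehat\pi_{b'})\le\overline G_{b'}+\kappa_0b'\qquad\text{for all }i,b'.\tag{8}$$

**Step 2: The cap $b$ qualifies.** Call a bag $\widehat P$ *good* if
$$F_i(\widehat P,\pi^\circ)\le F_i(P,\pi^\circ)+\kappa_0\ \text{ for all }i,\qquad G(\widehat P,\pi^\circ)\le G(P,\pi^\circ)+\kappa_0b.$$
Unconditionally, a bag consists of $n$ independent samples per row. By Theorem 1(b), it is bad with probability at most $(m+1)\xi$. By Markov's inequality, with probability at least $1-\zeta/3$ the conditional probability of a bad bag, given the data, is at most $\kappa_0$.

On a good bag, $\pi^\circ$ is feasible for $\mathsf{Plan}_b$. On a bad bag, the tests are at most $1$ and the counter is at most $b$. Therefore
$$\overline F_{i,b}+\kappa_0\le\delta_i-\rho/4+2\kappa_0\le\delta_i,\qquad \overline G_b+\kappa_0b\le G(P,\pi^\circ)+3\kappa_0b\le G(P,\pi^\star).$$
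By (8) and the selection rule, the output satisfies $F_i(P,\widehat\pi)\le\delta_i$ and $G(P,\widehat\pi)\le G(P,\pi^\star)$.

**Step 3: Compare returns and count samples.** The output is greedy from time $T$ onward, so its total discounted loss $\sum_t\gamma^t\Delta(s_t,a_t)$ is at most $\nu G+\varepsilon/4$. For $\pi^\star$, the same sum is at least $\nu G$. Two applications of Lemma 3 give $J(\widehat\pi)\ge J(\pi^\star)-3\varepsilon/4$.

The counter multiplies $Z$ by at most $M+1$. Up to logarithms, $n_0$ is of order $H^3/\varepsilon^2$, and $n$ is at most of order $T\min\{\log Z,d_0\}/\rho^2$. ∎

### C.4 Proof of Theorem 2

Take $T=\lceil H\log(2H/\eta)\rceil$, so that the discounted cost from time $T$ onward is at most $\eta/2$. Put $w=\eta/(2T)$. Let the memory hold the state and the running values of
$$B_i=\sum_{t<T}\lceil\gamma^tc_i(s_t,a_t)/w\rceil,\qquad i\in[m].$$
Then $|wB_i-C_i|\le\eta/2$ on every trajectory. The tests $F_i=\mathbb I\{wB_i>d_i-\eta/2\}$ therefore satisfy
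$$\mathbb I\{C_i>d_i\}\le F_i\le\mathbb I\{C_i>d_i-\eta\}.$$
Choose a policy $\pi^\star$ in the benchmark set with $J(\pi^\star)\ge V^\star_{\rho,\eta}-\varepsilon/4$. By Proposition 1, Algorithm 2 succeeds with probability at least $1-\zeta$.

Each $B_i$ takes at most $H/w+T+1$ values. Also, $z_t$ is a function of a sequence of $t+1\le T$ rows. Hence we may take
$$\log Z\le\min\big\{\log(SA)+m\log(H/w+T+1),\ T\log(SA)\big\}.$$
It follows that $\min\{\log Z,d_0\}=\widetilde O(K)$. ∎

### C.5 Proof of Corollary 1

(a) Take $T=\lceil H\log(2/\rho)\rceil$, the memory $y_t=(s_{t-1},a_{t-1},s_t)$, and the tests $F_i=(1-\gamma)\sum_{t<T}\gamma^tc_i(s_t,a_t)$. Then $F_i\le(1-\gamma)C_i\le F_i+\rho/2$ and $Z\le(SA)^2$. Apply Proposition 1 with levels $\delta_i-\rho/2$ and margin $\rho/2$.

(b) Put $q=35H\eta^{-2}\log(16/\rho)$. If $q>1$, then $H=\widetilde O(H^2/\eta^2)$ and Theorem 2 already gives the claim. Otherwise take $T=\lceil H\log(4H/\eta)\rceil$. After step $t$, the memory records $(s_t,a_t)$ with probability $q\gamma^t$, keeping at most $\lceil2qH\rceil$ records. Let $\widetilde C_i$ be $1/q$ times the sum of $c_i$ over the records.

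By Chernoff's bound, a record is discarded with probability at most $e^{-qH/3}\le\rho/8$. If all records were kept, $\widetilde C_i-\sum_{t<T}\gamma^tc_i(s_t,a_t)$ would be a sum of martingale differences bounded by $1/q$, with total conditional variance at most $H/q$. By Freedman's inequality, its absolute value exceeds $\eta/4$ with probability at most $2e^{-q\eta^2/(35H)}=\rho/8$.

Thus $|\widetilde C_i-C_i|\le\eta/2$ with probability at least $1-\rho/4$, for each $i$ and every policy. Apply Proposition 1 to $F_i=\mathbb I\{\widetilde C_i>d_i-\eta/2\}$, with levels $\delta_i-\rho/4$ and margin $\rho/2$. Here $\log Z=\widetilde O(H^2/\eta^2)$. ∎

## D Proof of Theorem 3

Throughout this appendix, $h=\lfloor H\rfloor$ and $p=1/(4H)$. We use $h\ge H/2$ and $\gamma^H\ge1/4$.

The constructions are padded to the required size. Surplus states are unreachable and absorbing. Surplus actions copy a listed action, and a query to a copy counts as a query to the original. Surplus constraints have cost $0$, budget $1$ and level $1/2$.

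### D.1 Proof of (2)

**Lemma 5 (Checking vectors).** There is a universal $C_1$ such that, for every $d\ge1$, some nonempty list $\mathcal G_d$ of at most $C_1d$ vectors in $\{\pm1\}^d$ has the following property. For every $u\in\mathbb R^d$, at least a $1/16$ fraction of the vectors $g\in\mathcal G_d$ satisfy $\langle g,u\rangle\ge\|u\|_2/2$.

*Proof.* For uniform $g$, we have $\mathbb E\langle g,u\rangle^2=\|u\|_2^2$ and $\mathbb E\langle g,u\rangle^4\le3\|u\|_2^4$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\langle g,u\rangle\ge\|u\|_2/2)\ge3/32$.

These events are half-spaces, a class of VC dimension at most $d+1$. For $R$ independent draws, the expected supremum over this class of the difference between frequency and probability is $O(\sqrt{(d+1)/R})$ [20, Section 8.3]. For a suitable $R=O(d)$, some list therefore has all deviations at most $1/32$. ∎

The proof has five steps. We build the MDP and its constraints, exhibit a feasible policy, show that every safe policy must predict hidden signs, and bound the information in a query.

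Set
$$k=\Big\lfloor\frac{K}{\max\{20,\,1+3C_1\}}\Big\rfloor,\qquad \ell_1=\lfloor\log_2(S/4)\rfloor,\qquad \ell=\ell_1+\lfloor\log_2A\rfloor,\qquad \beta=15000\rho.$$
Then $2^\ell\ge SA/16$ and $\beta\le1/2$. By choosing $C$ large, we may assume that $\ell_1\ge1$ and that $k$ is at least a large constant times $\ell$. The unknown parameter is a family $\theta=(\theta_\omega)$ of vectors $\theta_\omega\in\{\pm1\}^k$, indexed by $\omega\in\{\pm1\}^\ell$. Let $O=[k]\times\{\pm1\}$.

**Step 1: Build the dynamics.** All rewards are zero. A trajectory passes through the following phases.

1. *Challenge.* At times $0,\dots,\ell-1$, the process visits states $(1,\omega_1),\dots,(\ell,\omega_\ell)$. The signs $\omega_l$ are independent fair coins.

2. *Bet.* The process crosses a chain of $k$ states. At the $j$th state, the agent chooses a sign $v_j$. Put $V=\{(j,v_j):j\in[k]\}\subset O$.

3. *Navigation.* The agent descends a deterministic binary tree of depth $\ell_1$. It reaches a leaf at time $t_0=\ell+k+\ell_1$. Each leaf has $2^{\ell-\ell_1}$ actions. We identify the $2^\ell$ leaf–action pairs with the strings $\omega'\in\{\pm1\}^\ell$.

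4. *Leaf.* Row $\omega'$ stays at its leaf with probability $1-2p$, and enters the audit phase with probability $p$. It moves to the outcome state $(j,\varsigma)\in O$ with probability
$$\frac{p\,(1+\beta\varsigma\theta_{\omega',j})}{2k}.$$
Let $\tau\ge1$ be the number of steps at the leaf, and let $\omega^{(0)},\dots,\omega^{(\tau-1)}$ be the rows played.

5. *Audit branch.* The agent enters a string $\omega^{\rm aud}\in\{\pm1\}^\ell$ along a chain of $\ell$ states. It then reaches the absorbing state *lose*.

6. *Outcome branch.* At the outcome state $o$, the agent can *wait* or *go*. After going, it crosses a chain of $2k$ claim states indexed by $O$, choosing a bit $\chi_{o'}\in\{0,1\}$ at claim state $o'$. It then reaches the absorbing state *win*.

This uses at most $S/2+8k+2\le S$ states. Every row has at most $2k+2\le d_0$ successors.

Put $t_1=t_0+h$, $t_2=t_1+2k+1\le2H$ and $t_3=t_0+\ell\le H$. A trajectory is *timely* if it reaches *win* by time $t_2$. Equivalently, it takes the action *go* by time $t_1$. This requires $\tau\le h$. The probability of reaching an outcome state with $\tau\le h$ does not depend on the policy, and equals
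$$\psi=\sum_{t<h}p(1-2p)^t\ge\frac{hp}2\ge\frac1{16}.$$

**Step 2: Build the constraints.** Let $\alpha=1/20000$. Costs that are not listed are zero.

*Deadline constraint.* The cost is $1$ at every state except *win*. The budget is $\sum_{t<t_2}\gamma^t+1/32$. Since $\gamma^{t_2}\ge1/16$, it is exceeded exactly on the trajectories that are not timely. The level is $1-\psi(1+\beta)/2+\rho$.

*Claim constraints.* There is one for each $g\in\mathcal G_{2k}$, with coordinates indexed by $O$. Its costs are:

- $\gamma^{t_2-t}(1+g_{(j,v_j)})/2$ at the $j$th bet state, which is visited at time $t=\ell+j-1$;
- $\gamma^{t_2-t_1}(1-g_o)/2$ for the action *go* at the outcome state $o$;
- $\gamma^{t_2-t}(1-\chi_{o'}g_{o'})/2$ at the claim state $o'$, where $t$ is the time of its visit if the agent goes at $t_1$.

If the agent goes at time $t_1$, the total discounted cost is
$$\frac{\gamma^{t_2}}2\big(3k+1+\langle g,u\rangle\big),\qquad u=\mathbf 1_V-\mathbf 1_{\{o\}}-\chi.\tag{9}$$
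If it goes earlier, the total is at least (9), because costs are nonnegative. The budget is $\gamma^{t_2}(3k+1+\alpha)/2$, and the level is $\rho$.

*Row constraints.* There is one for each $g\in\mathcal G_\ell$. Its costs are:

- $\gamma^{t_3-l+1}(1-g_l\omega_l)/2$ at the challenge state $(l,\omega_l)$;
- $\gamma^\ell(1-\gamma)(\ell+\langle g,\omega'\rangle)/2$ at the leaf row $\omega'$;
- $\gamma^{\ell-l+1}(1+g_l\omega^{\rm aud}_l)/2$ at the $l$th audit state.

Since $\sum_{t<\tau}(1-\gamma)\gamma^t+\gamma^\tau=1$, the total discounted cost on the audit branch is
$$\frac{\gamma^{t_3}}2\big(2\ell+\langle g,u'\rangle\big),\qquad u'=-\omega+\sum_{t<\tau}(1-\gamma)\gamma^t\omega^{(t)}+\gamma^\tau\omega^{\rm aud}.\tag{10}$$
The budget is $\gamma^{t_3}(2\ell+\alpha)/2$, and the level is $\rho$.

All costs lie in $[0,1]$, since $\ell\le H$. There are at most $1+3C_1k\le m$ constraints, and none depends on $\theta$.

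**Step 3: Exhibit a benchmark policy.** The policy bets $v=\theta_\omega$, always plays row $\omega$, and enters $\omega^{\rm aud}=\omega$ if audited. At an outcome $o\in V$ with $\tau\le h$, it goes at time $t_1$ and enters $\chi=\mathbf 1_V-\mathbf 1_{\{o\}}$. At any other outcome it waits forever.

When this policy goes, $u=0$. When it does not, each claim cost is at most $\gamma^{t_2}k$. On the audit branch, $u'=0$. On the outcome branch the row costs are no larger, since the missing audit terms are nonnegative. Thus every claim and row cost is below its budget by at least $\alpha/32\ge\eta$.

The policy is timely with probability $\psi(1+\beta)/2$. In that case its deadline cost is below the budget by $1/32$. The policy therefore belongs to the benchmark set.

**Step 4: Every safe policy predicts $\theta_\omega$.** Call $\theta$ *spread* if $|\langle\theta_\omega,\theta_{\omega'}\rangle|\le k/1000$ for all $\omega\ne\omega'$. By Hoeffding's inequality, a uniform $\theta$ fails to be spread with probability at most $2\cdot4^\ell e^{-k/(2\cdot10^6)}\le0.01$.

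Fix a spread $\theta$ and a policy that satisfies all the chance constraints. We show that
$$\mathbb EX\ge0.8,\qquad\text{where } X=\langle v,\theta_\omega\rangle/k.\tag{11}$$

The challenge and the policy's random seed determine $v$. They also determine the infinite sequence $\omega^{(0)},\omega^{(1)},\dots$ that the policy would play while it remains at the leaf. The time $\tau$ and the choice of branch are independent of the challenge and the seed. Define probability weights
$$w_{\omega'}=\frac1\psi\sum_{t<h}p(1-2p)^t\,\mathbb I\{\omega^{(t)}=\omega'\},\qquad\text{and put}\quad \Gamma=\mathbb E\sum_{\omega'}w_{\omega'}\frac{\langle v,\theta_{\omega'}\rangle}{k}.$$
The probability of reaching an outcome $o\in V$ with $\tau\le h$ is $\psi(1+\beta\Gamma)/2$.

*False claims are rare.* On a timely trajectory with $o\notin V$, we have $u_o\le-1$ in (9). By Lemma 5, the trajectory violates at least a $1/16$ fraction of the claim constraints. Each of them is violated with probability at most $\rho$. Averaging over these constraints shows that such trajectories have probability at most $16\rho$. The deadline constraint now gives
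$$\frac\psi2(1+\beta\Gamma)+16\rho\ge\frac\psi2(1+\beta)-\rho.$$
Hence $\Gamma\ge1-544\rho/\beta\ge0.96$.

*No single wrong row is used much.* Call the planned sequence *heavy* if $w_{\omega'}>10^{-3}$ for some $\omega'\ne\omega$. Each step has weight at most $p/\psi\le4/H$. Such an $\omega'$ therefore occurs more than $H/4000$ times in the first $h$ steps.

Choose $l$ with $\omega'_l\ne\omega_l$. On the audit branch,
$$-\omega_lu'_l=\sum_{t<\tau}(1-\gamma)\gamma^t\big(1-\omega_l\omega^{(t)}_l\big)+\gamma^\tau\big(1-\omega_l\omega_l^{\rm aud}\big),$$
and every term is nonnegative. If $\tau\ge h$, this gives
$$\|u'\|_2>\frac H{4000}\cdot\frac1H\cdot\frac14\cdot2=\frac1{8000}>2\alpha.$$
By (10) and Lemma 5, at least a $1/16$ fraction of the row constraints is then violated. The audit branch with $\tau\ge h$ has probability $(1-2p)^{h-1}/2\ge1/4$, independently of the planned sequence. Hence $\mathbb P(\text{heavy})\le64\rho$.

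*A mixture of wrong rows does not help.* If the sequence is not heavy, Cauchy–Schwarz and the spread condition give
$$\sum_{\omega'\ne\omega}w_{\omega'}\frac{\langle v,\theta_{\omega'}\rangle}k\le\frac1{\sqrt k}\Big\|\sum_{\omega'\ne\omega}w_{\omega'}\theta_{\omega'}\Big\|_2\le\sqrt{10^{-3}+10^{-3}}<0.045.$$

Together, these bounds give $0.96\le\Gamma\le\mathbb EX_++0.045+64\rho$. Thus $\mathbb EX_+\ge0.9$. Since $X_+\le(1+X)/2$ for $X\in[-1,1]$, inequality (11) follows.

**Step 5: Bound the information in the queries.** Draw $\theta$ uniformly, run the learner, and run its output through the bet phase. With probability at least $2/3-0.01>0.65$, the parameter is spread and the output is safe. Since always $X\ge-1$, the overall mean satisfies
$$\mathbb EX\ge0.65\cdot0.8-0.35>1/6.$$

Fix a challenge $\omega$ and an index $j$. Let $\theta'$ be $\theta$ with the sign $\theta_{\omega,j}$ flipped. Only row $\omega$ distinguishes the two parameters, and one query to it has divergence
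$$\frac{p\beta}k\log\frac{1+\beta}{1-\beta}\le\frac{3p\beta^2}k.$$
Let $N_\omega$ be the number of queries to this row. Given the challenge, $v_j$ is a function of the learner's transcript and of independent randomness. Write $\mathbb P_\theta$ for the law of the transcript. Pairing $\theta$ with $\theta'$, and using the chain rule and the inequalities of Pinsker and Jensen, we get
$$\mathbb E[v_j\theta_{\omega,j}\mid\text{challenge }\omega]\le\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\sqrt{\frac{3p\beta^2\,\mathbb EN_\omega}{2k}}.$$
Average over $j$ and $\omega$, and use $\sum_\omega N_\omega\le N$. This gives
$$\frac16\le\sqrt{\frac{3p\beta^2N}{2k\,2^\ell}},\qquad\text{so}\qquad N\ge\frac{k\,2^\ell}{54p\beta^2}\ge c\,\frac{SAKH}{\rho^2}.\qquad∎$$

### D.2 Proof of (1)

**Step 1: Build the family.** There are $S-1$ decision states and one absorbing state. The initial state is uniform over the decision states. Decision state $j$ has a hidden good action $\vartheta_j$. For a parameter $\beta\le1/2$ chosen below, the process stays at $j$ with probability $\lambda=1-p(1-\beta)$ under $\vartheta_j$, and with probability $1-p$ under any other action. Otherwise it is absorbed. Every row has at most two successors. Let $\tau$ be the absorption time.

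The initial state and the seed of a policy determine the actions that it plans to take before absorption. Let $W$ be the expected fraction of wrong actions among the first $h$ planned actions. Each wrong action multiplies the survival probability by at most $1-p\beta$. Also, $(1-p\beta)^w\le1-p\beta w/2$ for $w\le h$, and $ph\ge1/8$. Hence $\mathbb P(\tau>t)\le\lambda^t$ for all $t$, and
$$\mathbb P(\tau>t)\le\lambda^t(1-\beta W/16)\qquad\text{for }t\ge h.\tag{12}$$
Note that $\lambda^t\ge1/2$ for $t\le2h$.

**Step 2: Success implies $W\le1/20$.** For the safety term, take zero rewards and cost $1$ at the absorbing state, so that the total cost is $H\gamma^\tau$. Use the budget $H\gamma^{h+1}+1/8$ and the level $1-\lambda^h+\rho$. The budget is exceeded exactly when $\tau\le h$. The policy that always takes the good action belongs to the benchmark set. By (12), a safe policy has $\beta W\le32\rho$. Choose $\beta=640\rho$.

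For the reward term, take reward $1$ at the decision states, reward $0$ at the absorbing state, and only surplus constraints. Then $J(\pi)=\sum_t\gamma^t\mathbb P(\tau>t)$. Summing (12) over $h\le t<2h$ shows that the policy is suboptimal by at least $H\beta W/1024$. Choose $\beta=20480\,\varepsilon/H$.

**Step 3: Identify one good action.** Draw $\vartheta$ uniformly, and draw a decision state $I$ uniformly and independently of the learner. Guess $\vartheta_I$ by the output policy's planned action from $I$ at a uniform time $t<h$. The guess is correct with probability at least $\frac23\cdot\frac{19}{20}>0.63$.

The expected number of queries at $I$ is at most $N/(S-1)$. Abort the learner just before this number would exceed $100N/(S-1)$. By Markov's inequality, the guess remains correct with probability at least $0.62$.

Compare this with the experiment in which every action at $I$ has staying probability $1-p$. There the transcript is independent of $\vartheta_I$, so the guess is correct with probability at most $1/A\le1/2$. The expected number of queries to $(I,\vartheta_I)$ in that experiment is at most $100N/((S-1)A)$. Each contributes divergence
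$$\mathrm{KL}\big(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(p(1-\beta))\big)\le3p\beta^2.$$
The chain rule and Pinsker's inequality give
$$0.12\le\sqrt{\frac{150\,Np\beta^2}{(S-1)A}}.$$
Thus $N\ge cSAH/\beta^2$. The two choices of $\beta$ give the two terms of (1), and their maximum is at least half their sum. ∎
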